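\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\data}{\mathrm{data}}
\newcommand{\Pf}{\paragraph{Proof.}}
\newcommand{\EndPf}{\hfill$\blacksquare$\medskip}

\title{From Lag Effects to Policy Effects:\\ The Minimax Cost of Interference in Service Systems\\ with an Approximately Known Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a service system, the decision for one job changes the outcomes of others. Lag effects measure the consequences of changing one decision, whereas adopting a policy changes them all. We determine how accurately an experiment on $n$ panels of $K$ jobs can compare two policies on those panels. We assume that decisions do not affect arrivals, that each job brings a bounded amount of work depending only on its own decision, and that the panel outcome is within $\delta\le K$ of a known Lipschitz function of the cumulative work. Arrivals and work are otherwise arbitrary. For the hardest such function, the minimax mean squared error over all designs, including adaptive ones, is of order
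\[
\frac{K\log\min(K,n)}{n}+\min\Big(\delta^2,\frac{K\delta}{n}\Big).
\]
With an accurate model, interference therefore costs one logarithm over the rate $K/n$ that holds without interference. When $\delta\le1$ and $n\ge K$, the rate is attained by an unbiased estimator under a deliberately sequentially biased assignment rule, which needs no advance knowledge of the number of jobs. Standard designs fall well short. For overtime at a single server, randomizing whole panels has worst-case error at least of order $K^2/n$. Any design with assignment probabilities bounded away from zero has worst-case error at least of order $K/\log n$, provided $\log n$ is at most a small multiple of $K$.
\end{abstract}

\section{Introduction}

Service systems run on sequences of decisions about different jobs. A physician in an emergency department (ED) sends each arriving patient to a bed or to an area for low-acuity care. A call center picks a script for each caller. Since the jobs share servers, each decision affects the jobs that follow. \citet{david2023} call this influence \emph{sequential bias}. They measure it with lag effects, which contrast the two options for a single job within a \emph{panel}, such as a day, that contains a random number of jobs.

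Their purpose is to improve decision-making, and this ultimately requires a comparison of policies. An ED that is considering a new routing rule wants to know what waiting times would be if the rule were used for every patient. Lag effects do not answer this question, because congestion is nonlinear. Extra work may be harmless until the system reaches capacity and costly afterwards. \citet{david2023} confine themselves to single decisions since the number of decision sequences is exponential. They also argue that interference in service systems is much simpler than interference in general. We ask how much that simplicity is worth when whole policies are compared.

Two issues stand in the way. The first is that panels differ. Giving each panel a single policy avoids interference, but it compares one day with another. If a hidden cause makes all jobs on some days longer, then a day of many jobs is worth only one observation. The second issue arises when the policies are mixed within a panel. Both policies then face the same conditions, and a queueing model can be used to \emph{replay} the day under either one, with the sampled jobs scaled up to stand in for the rest. However, the replayed queue reacts to sampling noise as if it were real variation in demand. The resulting bias does not average out over panels, and we show that no estimator can remove much of it.

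In this paper, we resolve both issues for systems in which interference passes through a mechanism that is at least approximately known. We assume that decisions can be assigned and do not affect arrivals, and that the bounded work of a job depends only on its own decision. We also assume that the panel outcome is within $\delta$ of a known Lipschitz function of the cumulative work. Queues in series and multi-server queues have this form. We make no assumption of stationarity, mixing, or independence.

Our first contribution is a design and an estimator. The design assigns policies by a P\'olya urn, so that each assignment makes later assignments of the same kind more likely. Some panels end up balanced and others lopsided. The estimator uses each panel to correct the replay bias of less lopsided ones. It is unbiased even if the model is wrong. For $n$ panels of $K$ jobs and bounded $\delta$, its variance is $O(K\log K/n)$ (Theorem~\ref{thm:variance}). The corresponding rate for randomizing whole panels is $K^2/n$.

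Our main contribution is the minimax rate for the worst Lipschitz model, up to absolute constants, jointly in $n$, $K$, and $\delta$ (Theorem~\ref{thm:minimax}). The lower bound covers all adaptive designs and shows that the logarithm cannot be removed. The rate passes from nearly that of an experiment without interference at $\delta=0$ to that of panel randomization at $\delta=K$. We also treat a single-server queue that has bounded busy periods but no panels (Theorem~\ref{thm:run}). Last, we show in an overtime example that the urn's mix of balanced and lopsided panels is necessary for nonadaptive designs, up to logarithmic factors (Theorem~\ref{thm:necessary}).

Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:framework} sets out the model. Section~\ref{sec:estimation} gives the design, the estimator, and the minimax theorem. Section~\ref{sec:case} works through a split-flow ED and the overtime example, and Section~\ref{sec:conclusion} discusses limitations. Longer proofs are in the Appendix.

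\section{Literature Review}\label{sec:lit}

\subsection{Sequential Bias and Dynamic Treatment Regimes}

The lag effects of \citet{david2023} descend from the blip and excursion effects used for dynamic treatment regimes \citep{robins1997,boruvka2018,qian2021}. Their analysis uses observational data from independent panels and lets decisions affect arrivals. Among its limitations, they name hidden common causes of the outcomes of different jobs and interference between panels. Our assumptions are not nested with theirs. We require control over assignments and a working model. In return, we allow arbitrary hidden common causes, and we estimate the effect of changing every decision at once.

\subsection{Experiments under Interference}

A saturation design first draws the fraction of treated units in each group and then selects the units \citep{hudgens2008}. Our urn is a sequential form of the saturation design with a uniform fraction. \citet{baird2018} and \citet{cai2022} optimize the distribution of saturations for particular estimators and outcome models, the latter for the difference in means under linear interference. \citet{kandiros2026} study minimax risk over both designs and estimators under arbitrary neighborhood interference. We use the same type of criterion for a different class of outcomes.

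Switchback designs alternate an entire system between policies \citep{bojinov2023,hu2022}. Knowledge of the dynamics can improve on them, as shown for Markov chains by \citet{farias2022} and for queues by \citet{li2023} and \citet{jia2026}. These gains rest on stochastic models of the traffic, whereas we treat the traffic as an arbitrary fixed sequence.

The closest estimator to ours is the Two-LP estimator of \citet{bright2022}. It rescales the demand in each arm of a marketplace experiment and solves the platform's matching program again. They show that it is unbiased in a fluid limit but can be biased in a finite system. Our replay step is the same idea. What we add is a design under which the bias can be removed exactly, together with the optimal price of doing so.

\subsection{Debiased Simulation and Nonsmooth Functionals}

We remove the bias with a randomly truncated telescoping sum. This device and its variance formula are due to \citet{mcleish2011} and \citet{rhee2015}, and are closely related to multilevel Monte Carlo \citep{giles2008}. In simulation, accuracy is paid for in computing time. Here, accuracy for one policy is paid for in information about the other, and this exchange determines the rate. Logarithmic rates for nonsmooth functionals under Gaussian noise were found by \citet{lepski1999} and \citet{cailow2011}. Our bound for designs that mix the policies in every panel reflects the same phenomenon.

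\section{Causal Framework}\label{sec:framework}

\subsection{Notation}

Throughout, we write:
\begin{itemize}
\item $c$ and $C$ for positive absolute constants, which may change from line to line.
\item $x\wedge y$ for $\min(x,y)$, and $x^+$ for $\max(x,0)$.
\item $i$ for panels and $k$ for jobs, dropping $i$ when one panel is under discussion.
\item $\|s\|=\sum_{r=1}^d\max_{j\le k}\big|\sum_{l=j}^k s_{l,r}\big|$ for a sequence $s=(s_1,\ldots,s_K)$ of vectors in $\mathbb{R}^d$.
\end{itemize}
Two sequences are close in this norm when their totals are close over every run of consecutive jobs.

\subsection{Setting}

There are $n$ panels. A panel has $K\ge1$ jobs, and $K$ need not be known until the panel ends. Job $k$ arrives at time $T_k$ with characteristics $X_k$. We compare two policies, labeled $0$ and $1$. A policy may use arrival times, characteristics, and its own earlier recommendations. We can thus compute what it would recommend for job $k$ had it been in force throughout the panel. The remaining variables are:
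\begin{itemize}
\item $A_k\in\{0,1\}$ (the policy whose recommendation is followed for job $k$),
\item $S_k\in[0,1]^d$ (the work that job $k$ brings to each of $d$ resources), and
\item $Y\in\mathbb{R}$ (the panel outcome, such as the mean waiting time).
\end{itemize}
All of these variables are observed. Time is measured in units of the largest possible service requirement, so waiting times can be of order $K$.

\subsection{Causal Model}

Our first assumption says that interference does not alter what a job brings to the system.

\begin{assumption}[Stable jobs]\label{ass:stable}
The variables $K$, $T_k$, and $X_k$ are unaffected by the assignments. Each job has potential work $S_k(0),S_k(1)\in[0,1]^d$, and $S_k=S_k(A_k)$. The outcome of a panel is an arbitrary function of the assignments in that panel.
\end{assumption}

Let $S(a)=(S_1(a),\ldots,S_K(a))$, and let $Y(a)$ be the outcome when every job in the panel receives policy $a$. The second assumption relates the two.

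\begin{assumption}[Working model]\label{ass:model}
For each panel and policy $a$, there is a function $\Phi_a$ on sequences of $K$ nonnegative work vectors, computable from the arrival times and characteristics, such that
\[
|\Phi_a(s)-\Phi_a(s')|\le\|s-s'\|\quad\text{for all }s,s',\qquad\text{and}\qquad |Y(a)-\Phi_a(S(a))|\le\delta .
\]
\end{assumption}

For example, at an initially empty first-come, first-served (FCFS) server, job $k$ waits for the time
\begin{equation}\label{eq:lindley}
W_k(s)=\max_{j\le k}\Big\{\sum_{l=j}^{k-1}s_l-(T_k-T_j)\Big\}
\end{equation}
\citep{lindley1952}. This function is 1-Lipschitz, so Assumption~\ref{ass:model} holds with $\delta=0$ for the mean, the maximum, or any quantile of the waiting times. The same is true of sojourn times at $d$ FCFS servers in series with unlimited buffers. There, a departure time is a maximum of terms that each contain one run of consecutive jobs per server. Multi-server queues are treated in Section~\ref{sec:case}.

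\subsection{Policy Effect}

We call the collection of arrivals, potential work, and potential outcomes in all panels the \emph{population}, and we condition on it. Its values may have been generated by any process, with any hidden common causes within or between panels.

\begin{definition}[Policy effect]
The policy effect is $\tau=\tau_1-\tau_0$, where $\tau_a=n^{-1}\sum_{i=1}^nY_i(a)$.
\end{definition}

A \emph{design} draws a random seed and then visits the panels and their jobs in order. It chooses each assignment using the seed, the arrivals so far, the work of all earlier jobs, and the outcomes of all earlier panels. It is \emph{nonadaptive} if it ignores work and outcomes. An \emph{estimator} is any function of the seed and the observations.

\begin{definition}[Minimax risk]\label{def:risk}
Fix $n$ panels of $K$ jobs with $d=1$, and a 1-Lipschitz working model $\Phi$ common to all panels and both policies. The risk of a design and an estimator $\hat\tau$ is the supremum of $\E(\hat\tau-\tau)^2$ over populations that satisfy Assumptions~\ref{ass:stable} and~\ref{ass:model}. Its infimum over designs and estimators is $\Risk(\Phi,\delta)$.
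\end{definition}

A useful benchmark is $Y=\sum_kS_k$, which involves no interference. Independent coin flips with inverse probability weighting then have risk $O(K/n)$, and this order is optimal (Lemma~\ref{lem:baseline} in the Appendix).

\section{Estimation}\label{sec:estimation}

\subsection{Assignment Mechanism}

\begin{definition}[Urn design]
Fix $q\in[0,1/2]$ and treat the panels independently. With probability $q$, one fair coin assigns the whole panel to a single policy. Otherwise, jobs are assigned by the rule
\begin{equation}\label{eq:urn}
\PR(A_k=1\mid A_1,\ldots,A_{k-1})=\frac{1+A_1+\cdots+A_{k-1}}{k+1}.
\end{equation}
\end{definition}

Rule~\eqref{eq:urn} is the urn of \citet{polya1923}, and it does not involve $K$. It is sequentially biased in the sense of \citet{david2023}. Changing $A_k$ from $0$ to $1$ raises the next assignment probability by $1/(k+2)$. Since these probabilities form a martingale, the lag effect on every later assignment is also $1/(k+2)$.

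Under~\eqref{eq:urn}, each sequence with $m$ ones has probability $m!(K-m)!/(K+1)!$. Let $M_a$ be the number of jobs in the panel that receive policy $a$. Then
\begin{equation}\label{eq:tail}
\PR(M_a\ge m)=\frac q2+(1-q)\frac{K+1-m}{K+1},\qquad 1\le m\le K,
\end{equation}
and, given $M_a$, these jobs form a uniformly random subset.

\subsection{Estimating Procedure}

For each panel and policy $a$, we first shuffle the $M_a$ jobs that received the policy. For $1\le m\le M_a$, define $\hat S^{m}$ by giving work $(K/m)S_k$ to the first $m$ jobs in the shuffled list and no work to all other jobs. Every job keeps its original arrival time. Let $\hat S^0=0$.

The second step is to replay the panel at each sample size, by setting
\[
\Psi_m=\Phi_a(\hat S^m)\quad\text{for }m<K,\qquad \Psi_K=Y(a).
\]
The last value is needed only when $M_a=K$, in which case it is observed.

The final step is to weight each successive refinement by the inverse probability of seeing it. With $c_m=1/\PR(M_a\ge m)$, let
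\begin{equation}\label{eq:estimator}
Z(a)=\Psi_0+\sum_{m=1}^{M_a}c_m(\Psi_m-\Psi_{m-1}),\qquad
\hat\tau=\frac1n\sum_{i=1}^n\big(Z_i(1)-Z_i(0)\big).
\end{equation}
This takes at most $K+2$ evaluations of the working model per panel.

\subsection{Unbiasedness and Variance}

We need two lemmas. The first, proved in Appendix~\ref{app:subsample}, controls a single replay.

\begin{lemma}[Subsampling]\label{lem:subsample}
Let $s_1,\ldots,s_K\in[0,1]^d$, and form $\hat s^m$ as above from a uniformly random set of $m$ jobs, where $0\le m\le K$. Then
\[
\E\|\hat s^m-s\|^2\le128\,d^2K\,\frac{K-m}{m+1}.
\]
\end{lemma}

The second is a finite form of the identity of \citet{mcleish2011} and \citet{rhee2015}.

\begin{lemma}[Random truncation]\label{lem:truncate}
Let $M$ take values in $\{0,\ldots,b\}$ with $\PR(M=b)>0$, and put $c_m=1/\PR(M\ge m)$. For numbers $\psi_0,\ldots,\psi_b$, the variable $Z=\psi_0+\sum_{m=1}^Mc_m(\psi_m-\psi_{m-1})$ satisfies
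\[
\E Z=\psi_b,\qquad \Var Z=\sum_{m=0}^{b-1}(c_{m+1}-c_m)(\psi_b-\psi_m)^2 .
\]
\end{lemma}

\Pf
The sequence $G_m=c_m\one\{M\ge m\}$ is a martingale with $G_0=1$ and $\E G_m^2=c_m$. Summation by parts gives $Z-\psi_b=\sum_{m<b}(G_{m+1}-G_m)(\psi_b-\psi_m)$. The terms are centered and orthogonal.
\EndPf

\begin{theorem}[Unbiasedness and variance]\label{thm:variance}
Under Assumption~\ref{ass:stable} and the urn design, the estimator~\eqref{eq:estimator} is unbiased for $\tau$, whether or not the working model is correct. If Assumption~\ref{ass:model} also holds, then
\[
\Var\hat\tau\le\frac{C}{n^2}\sum_{i=1}^n\Big\{d^2K_i\log(eK_i)+q\,d^2K_i^2+\frac{\delta^2}{q+1/K_i}\Big\}.
\]
\end{theorem}

\Pf
Fix a panel and a policy. The shuffled list is distributed as the first $M_a$ entries of a uniform permutation of all $K$ jobs that is independent of $M_a$. This permutation defines $\Psi_m$ for every $m\le K$. Applying Lemma~\ref{lem:truncate} conditionally on it gives $\E Z(a)=Y(a)$. Together with Lemma~\ref{lem:subsample}, it also gives
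\[
\Var Z(a)\le\sum_{m=0}^{K-1}(c_{m+1}-c_m)\Big\{256\,d^2K\frac{K-m}{m+1}+2\delta^2\Big\}.
\]
Put $w_m=(K+1)/\{(K-m)(K+1-m)\}$. By~\eqref{eq:tail}, we have $c_{m+1}-c_m\le q\one\{m=0\}+2w_m$ and $c_K\le4/(q+1/K)$. Moreover,
\begin{equation}\label{eq:harmonic}
w_m\frac{K-m}{m+1}\le\frac1{m+1}+\frac1{K+1-m},
\end{equation}
and the right side sums to at most $2\log(eK)$. The theorem follows because $\Var(Z(1)-Z(0))\le2\Var Z(1)+2\Var Z(0)$ and the panels are randomized independently.
\EndPf

With $q=0$, the procedure has no tuning parameter. If the panel sizes are random with a common distribution, its mean squared error is at most $C\,\E[d^2K\log(eK)+\delta^2K]/n$. No upper bound on the number of jobs is needed.

\subsection{Minimax Efficiency}

One might hope to do better with another estimator, or with a design that watches the system and reacts to it. The next theorem rules this out in the worst case.

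\begin{theorem}[Minimax rate]\label{thm:minimax}
In the setting of Definition~\ref{def:risk}, let $n,K\ge2$ and $0\le\delta\le K$, and put
\[
r(n,K,\delta)=\frac{K\log(K\wedge n)}{n}+\Big(\delta^2\wedge\frac{K\delta}{n}\Big).
\]
Every 1-Lipschitz working model satisfies $\Risk(\Phi,\delta)\le C\,r(n,K,\delta)$. Conversely, there is a nondecreasing 1-Lipschitz function $h$, depending only on $K$, such that $\Phi(s)=h(s_1+\cdots+s_K)$ satisfies $\Risk(\Phi,\delta)\ge c\,r(n,K,\delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The hardest system is a simple one: a single server clears a batch of jobs and pays a cost $h$ for its finishing time. If $n\ge K$ or $\delta\ge K/n$, the rate is attained by the urn design with $q=\delta/(2K)$. The choice $q=0$ suffices when $n\ge K$ and $\delta\le1$. In the remaining case, we exclude the most lopsided panels and accept a small bias. A rough model is already useful, since the rate improves on $K^2/n$ whenever $\delta=o(K)$.

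The lower bound rests on one trade-off. Let $R_i$ be the number of jobs in panel $i$ that receive policy $0$, and let $x$ be, roughly, $\sum_i\E[1/R_i]$. Panels with small $R_i$ say little about policy $0$, and so the error in $\tau_0$ is at least of order $K^2x/n^2$. Yet only those panels reveal the total work under policy $1$ precisely. We construct a cost with kinks at $J$ different scales, where $J$ is of order $\log(K\wedge n)$, for which the error in $\tau_1$ is at least of order $J^2/x$. Whatever value of $x$ the design produces, the sum is at least of order $JK/n$.

\subsection{Systems without Panels}

Some systems never close. Their natural units are busy periods, whose boundaries and numbers of jobs depend on the decisions. The method extends to this case for a single server.

\begin{theorem}[A single run]\label{thm:run}
An initially empty FCFS server receives $N=nL$ jobs, whose arrivals and work are as in Assumption~\ref{ass:stable} with $d=1$. Suppose $L\ge2$ is known and that no busy period contains more than $L$ jobs when either policy is applied to all jobs. Then there are a design and an unbiased estimator of the difference in mean waiting time between the policies with variance at most $CL^2\log(eL)/N$. No design and estimator have worst-case mean squared error below $cL^2/N$.
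\end{theorem}

The proof is in Appendix~\ref{app:run}. It also shows that a switchback design holding the policy fixed on successive blocks of $L$ jobs has worst-case error at least $cL^3/N$.

\section{Case Study}\label{sec:case}

We examine two systems analytically. The first shows that our assumptions accommodate a model of the ED studied by \citet{david2023}. The second shows what is lost under standard designs.

\subsection{A Split-Flow Emergency Department}

Consider an ED with $d$ areas that starts each day empty. Area $r$ is an FCFS queue with $b_r$ identical beds. Each policy routes a patient to one area. The vector $S_k(a)$ has the patient's service time in the coordinate of that area and zeros elsewhere. As a working model, replace each area by one server that is $b_r$ times as fast, so that a patient's wait is given by~\eqref{eq:lindley} with $s_{l,r}/b_r$ in place of $s_l$.

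\begin{proposition}[Split flow]
If the outcome is the mean or a quantile of the waiting times, this working model satisfies Assumption~\ref{ass:model} with $\delta=1$, for any arrival pattern and any numbers of beds.
\end{proposition}

\Pf
The Lipschitz property follows from~\eqref{eq:lindley}. The rest is a classical comparison. In an area with $b$ beds, FCFS sends each arrival to the bed with the least outstanding work \citep{kiefer1955}. The workloads of any two beds therefore differ by at most $1$. If $V$ is their total, the wait lies in $[V/b-1,V/b]$.

Let $V^*$ be the workload of the fast server. It drains at the full rate $b$ whenever it is positive, so $V^*\le V$. The difference $V-V^*$ can grow only while a bed is idle, and then $V\le b-1$. Hence $V\le V^*+b-1$. Every wait is thus within $1$ of $V^*/b$, its value in the model.
\EndPf

By Theorem~\ref{thm:variance}, rule~\eqref{eq:urn} compares two routing policies without bias and with variance at most $Cd^2n^{-2}\sum_iK_i\log(eK_i)$. This holds even if the ED is overloaded on some days and nearly idle on others.

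\subsection{Overtime at a Single Server}

Now suppose a server must clear $K$ jobs in a shift of length $K/2$, and the outcome is overtime:
\[
\Phi(s)=(s_1+\cdots+s_K-K/2)^+,\qquad\delta=0 .
\]
For a given design, let $\Risk_*$ be the smallest risk of any estimator. Let $N(m)$ be the supremum, over populations, of the expected number of panels in which at most $m$ jobs receive policy $0$.

\begin{theorem}[Lopsided panels]\label{thm:necessary}
Consider the overtime model with $n\ge2$ and $K$ even.
\begin{enumerate}
\item[(a)] Every design satisfies $\Risk_*\ge c\,m/\{(1+N(m))\log n\}$ for $C\log n\le m\le K$.
\item[(b)] Every nonadaptive design satisfies $\Risk_*\ge c\,K^2N(m)/\{n^2(m+1)\}$ for $0\le m\le K/2$.
\end{enumerate}
The same statements hold with the policies interchanged.
\end{theorem}

The proof is in Appendix~\ref{app:necessary}. Part (a) penalizes too few lopsided panels, and part (b) too many. In particular, a nonadaptive design with $\Risk_*=\rho K/n$ must satisfy
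\begin{equation}\label{eq:sandwich}
\frac{c}{\rho\log n}\cdot\frac{nm}{K}-1\le N(m)\le C\rho\cdot\frac{nm}{K},\qquad C\log n\le m\le K/2 .
\end{equation}
The urn with $q=0$ has $N(m)=n(m+1)/(K+1)$ at integers $m$. Over this range, a nonadaptive design that is optimal up to logarithms must match the urn's counts up to logarithms.

\begin{corollary}[Standard designs]
Under the conditions of Theorem~\ref{thm:necessary}, the following hold.
\begin{enumerate}
\item[(i)] A nonadaptive design that gives each panel a single policy has $\Risk_*\ge cK^2/n$.
\item[(ii)] Suppose each job receives policy $0$ with probability at least $\epsilon$ given the past observations, and $\epsilon K\ge C\log n$. Then $\Risk_*\ge c\,\epsilon K/\log n$.
\item[(iii)] Suppose a nonadaptive design uses at most $\nu$ distinct values of $M_0$, and $n\ge K\ge C\log n$. Then $\Risk_*\ge c\,(K/n)\,(K/\log n)^{1/(2\nu+2)}/\sqrt{\log n}$.
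\end{enumerate}
\end{corollary}

\Pf
For (i), we have $N(0)\ge n/2$ after relabeling the policies if necessary, and (b) applies. For (ii), $M_0$ stochastically dominates a binomial variable with parameters $K$ and $\epsilon$. Chernoff's bound gives $N(\epsilon K/2)\le ne^{-\epsilon K/8}\le1$, and (a) applies.

For (iii), split $(C\log n,K/2]$ into $\nu+1$ intervals with equal ratios of endpoints. One of them, $(m,m']$, contains no value of $M_0$, so $N(m)=N(m')$. Since $\rho\ge c$ by Lemma~\ref{lem:baseline} and $n\ge K$, the bounds~\eqref{eq:sandwich} give $\rho^2\log n\ge c\,m'/m\ge c\,(K/\log n)^{1/(\nu+1)}$.
\EndPf

Part (ii) concerns the usual strict positivity condition. It applies as well to an observational study whose assignments depend only on the observed past and satisfy that condition. To compare the rates, take $n=K$ and fixed $\epsilon$. Panel randomization has risk at least of order $K$, and strictly positive designs have risk at least of order $K/\log K$. The urn has risk $O(\log K)$.

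\section{Conclusion}\label{sec:conclusion}

We determined the minimax rate for comparing two policies in a service system with stable jobs and a Lipschitz working model. With an accurate model, interference among all the jobs in a panel costs at most a logarithmic factor, and for some systems it costs exactly that. This gives a quantitative form to the view of \citet{david2023} that interference in service systems is unusually tractable. It also gives sequential bias a constructive role, since letting early assignments sway later ones produces the right mix of panels without knowing their sizes.

The main limitation is Assumption~\ref{ass:stable}. It excludes servers who speed up under congestion and customers who leave on seeing a queue. Our policies also cannot respond to realized congestion. Unbiasedness protects against a wrong working model, but not against these forms of feedback.

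A second limitation is that $\tau$ is the effect on the panels in the study. If the panels are independent and identically distributed and the target is $\E\tau$, the variance of $\hat\tau$ gains the term $\Var(Y(1)-Y(0))/n$. The advantage over panel randomization then requires that the effect vary less between panels than the outcome does.

Finally, we have not optimized constants, and our logarithmic lower bound uses a nonconvex cost. For overtime itself, we have shown that the minimax risk lies between $cK/n$ and $CK\log(K\wedge n)/n$. Its exact order remains open.

\begin{thebibliography}{99}\small

\bibitem[Baird et~al.(2018)]{baird2018}
Baird, S., Bohren, J.~A., McIntosh, C. and \"Ozler, B. (2018), `Optimal design of experiments in the presence of interference', \emph{Review of Economics and Statistics} 100, 844--860.

\bibitem[Bojinov et~al.(2023)]{bojinov2023}
Bojinov, I., Simchi-Levi, D. and Zhao, J. (2023), `Design and analysis of switchback experiments', \emph{Management Science} 69, 3759--3777.

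\bibitem[Boruvka et~al.(2018)]{boruvka2018}
Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S.~A. (2018), `Assessing time-varying causal effect moderation in mobile health', \emph{Journal of the American Statistical Association} 113, 1112--1121.

\bibitem[Bright et~al.(2022)]{bright2022}
Bright, I., Delarue, A. and Lobel, I. (2022), `Reducing marketplace interference bias via shadow prices', arXiv:2205.02274.

\bibitem[Cai et~al.(2022)]{cai2022}
Cai, C., Pouget-Abadie, J. and Airoldi, E.~M. (2022), `Optimizing randomized and deterministic saturation designs under interference', arXiv:2203.09682.

\bibitem[Cai and Low(2011)]{cailow2011}
Cai, T.~T. and Low, M.~G. (2011), `Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional', \emph{Annals of Statistics} 39, 1012--1041.

\bibitem[David et~al.(2023)]{david2023}
David, J.~C., Cochran, A. and Zayas-Cab\'an, G. (2023), `Unveiling bias in sequential decision making: A causal inference approach for stochastic service systems', arXiv preprint, July 2023.

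\bibitem[Eggenberger and P\'olya(1923)]{polya1923}
Eggenberger, F. and P\'olya, G. (1923), `\"Uber die Statistik verketteter Vorg\"ange', \emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik} 3, 279--289.

\bibitem[Farias et~al.(2022)]{farias2022}
Farias, V., Li, A., Peng, T. and Zheng, A. (2022), `Markovian interference in experiments', \emph{Advances in Neural Information Processing Systems} 35.

\bibitem[Giles(2008)]{giles2008}
Giles, M.~B. (2008), `Multilevel Monte Carlo path simulation', \emph{Operations Research} 56, 607--617.

\bibitem[Gill and Levit(1995)]{gill1995}
Gill, R.~D. and Levit, B.~Y. (1995), `Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound', \emph{Bernoulli} 1, 59--79.

\bibitem[Hu and Wager(2022)]{hu2022}
Hu, Y. and Wager, S. (2022), `Switchback experiments under geometric mixing', arXiv:2209.00197.

\bibitem[Hudgens and Halloran(2008)]{hudgens2008}
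Hudgens, M.~G. and Halloran, M.~E. (2008), `Toward causal inference with interference', \emph{Journal of the American Statistical Association} 103, 832--842.

\bibitem[Jia et~al.(2026)]{jia2026}
Jia, N., Johari, R., Si, N. and Zheng, Z. (2026), `Experimentation for different scheduling policies on queues: Mixed differences-in-Q estimators based on Little's law', arXiv:2605.29641.

\bibitem[Kandiros et~al.(2026)]{kandiros2026}
Kandiros, V., Harshaw, C. and S\"avje, F. (2026), `A design-based minimax theory for network experiments', arXiv:2608.04909.

\bibitem[Kiefer and Wolfowitz(1955)]{kiefer1955}
Kiefer, J. and Wolfowitz, J. (1955), `On the theory of queues with many servers', \emph{Transactions of the American Mathematical Society} 78, 1--18.

\bibitem[Lepski et~al.(1999)]{lepski1999}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), `On estimation of the $L_r$ norm of a regression function', \emph{Probability Theory and Related Fields} 113, 221--253.

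\bibitem[Li et~al.(2023)]{li2023}
Li, S., Johari, R., Kuang, X. and Wager, S. (2023), `Experimenting under stochastic congestion', arXiv:2302.12093.

\bibitem[Lindley(1952)]{lindley1952}
Lindley, D.~V. (1952), `The theory of queues with a single server', \emph{Proceedings of the Cambridge Philosophical Society} 48, 277--289.

\bibitem[McLeish(2011)]{mcleish2011}
McLeish, D. (2011), `A general method for debiasing a Monte Carlo estimator', \emph{Monte Carlo Methods and Applications} 17, 301--315.

\bibitem[Qian et~al.(2021)]{qian2021}
Qian, T., Yoo, H., Klasnja, P., Almirall, D. and Murphy, S.~A. (2021), `Estimating time-varying causal excursion effects in mobile health with binary outcomes', \emph{Biometrika} 108, 507--527.

\bibitem[Rhee and Glynn(2015)]{rhee2015}
Rhee, C.-H. and Glynn, P.~W. (2015), `Unbiased estimation with square root convergence for SDE models', \emph{Operations Research} 63, 1026--1043.

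\bibitem[Robins(1997)]{robins1997}
Robins, J.~M. (1997), `Causal inference from complex longitudinal data', in \emph{Latent Variable Modeling and Applications to Causality}, Springer, 69--117.

\end{thebibliography}

\newpage
\appendix
{\LARGE\textbf{Appendix}\par}

\section{Tools for the Lower Bounds}\label{app:tools}

Our lower bounds for panels use models $\Phi(s)=h(\sum_ks_k)$ in which $h$ is 1-Lipschitz and is affine on $[3K/4,K]$ with slope at least $1/2$. We call such a cost \emph{regular}. Total work and overtime are both regular. Unless stated otherwise, the outcome under any assignment is $h$ of the total realized work, so it carries no further information.

We place a prior on the population, independent of the seed, and count the seed as part of the data. Given the seed, a possible record of observations occurs exactly when the entries of the population that it reveals have the recorded values. Hence, for any design, the posterior is the prior conditioned on the revealed entries. Groups of entries that are independent under the prior remain independent given the data. Our priors make the two policies independent, and so
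\begin{equation}\label{eq:bayes}
\text{risk}\ \ge\ \E\Var(\tau_1\mid\data)+\E\Var(\tau_0\mid\data).
\end{equation}
We write $R_i$ for the number of jobs in panel $i$ that receive policy $0$.

\begin{lemma}[Baseline]\label{lem:baseline}
For a regular cost, every design and estimator have risk at least $cK/n$.
\end{lemma}

\Pf
Let all $S_{ik}(a)$ be independent and uniform on $\{3/4,1\}$. Then $\tau$ is affine in them, with coefficients of magnitude at least $1/(2n)$. Exactly $nK$ of them remain unobserved.
\EndPf

Consequently, a lower bound on the risk of the form $B-CK/n$ implies the lower bound $cB$.

We use the following form of the van Trees inequality \citep{gill1995}. Let $t$ have density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$. Suppose that, given $t$ and the seed, the record takes finitely many values. Suppose also that each of their probabilities is a polynomial in $t$ that is either identically zero or positive on $[-b,b]$. If $I(t)$ is the Fisher information of the data, then
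\[
\E\Var(t\mid\data)\ge\frac1{\E I(t)+\pi^2/b^2}.
\]
Every parameter $t$ below is given this prior on its stated range.

Now suppose that, given $t$, the $Y_i(1)$ are independent with variance at most $\sigma^2$ and a common mean $\mu(t)$, which is affine with slope $\mu'$. Using $\E[\tau_1\mid\data]$ to estimate $\mu(t)$ shows that $\E\Var(\mu(t)\mid\data)\le2\E\Var(\tau_1\mid\data)+2\sigma^2/n$. Therefore
\begin{equation}\label{eq:vt}
\E\Var(\tau_1\mid\data)\ge\frac{(\mu')^2}{2(\E I(t)+\pi^2/b^2)}-\frac{\sigma^2}{n}.
\end{equation}
The scores of successive panels are martingale differences. Thus $I(t)$ is the sum over panels of the expected information given the seed and the earlier records.

Last, the \emph{beta prior} with parameter $\alpha\ge1$ draws independent $P_i\sim\mathrm{Beta}(\alpha,\alpha)$. It sets $S_{ik}(0)=(3+\eta_{ik})/4$, where the $\eta_{ik}$ are conditionally independent Bernoulli$(P_i)$ variables. Let $\hat P_i=\E[P_i\mid\data]$. For a regular cost, the formula for the beta-binomial variance gives
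\begin{equation}\label{eq:beta}
\Var(\tau_0\mid\data)\ge\frac{K}{64n^2}\sum_{i=1}^n\hat P_i(1-\hat P_i)\frac{K-R_i}{R_i+2\alpha+1}.
\end{equation}

\section{Proof of the Subsampling Bound (Lemma~\ref{lem:subsample})}\label{app:subsample}

By Minkowski's inequality, we may take $d=1$. The cases $m=0$ and $m=K$ are immediate. Otherwise, let $B$ be the sampled set, and put $p=m/K$ and $v=Kp(1-p)$.

Draw an independent binomial variable $M'$ with parameters $K$ and $p$. Add or delete uniformly chosen jobs to turn $B$ into a set $B'$ of size $M'$. Then $B'$ contains each job independently with probability $p$. Because $M'-m$ is an integer with mean zero,
\[
u:=\E(M'-m)^+=\E(m-M')^+\le\tfrac12\E(M'-m)^2=v/2 .
\]
Given $B$, a job in $B$ belongs to $B'$ with probability $1-u/m$, and any other job does so with probability $u/(K-m)$. In both cases,
\[
\E[\one\{k\in B'\}-p\mid B]=(1-u/v)(\one\{k\in B\}-p).
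\]
Since $1-u/v\ge1/2$, Jensen's inequality gives
\[
\E\big\|\big(s_k(\one\{k\in B\}-p)\big)_k\big\|^2\le4\,\E\big\|\big(s_k(\one\{k\in B'\}-p)\big)_k\big\|^2\le64v .
\]
The last step bounds the norm by twice the largest absolute partial sum and applies Doob's $L_2$ inequality. Dividing by $p^2$ yields $64K(K-m)/m$, which implies the claim.
\EndPf

\section{Proof of the Minimax Rate (Theorem~\ref{thm:minimax})}\label{app:minimax}

\textbf{Step 1: Prove the upper bound.}
Suppose first that $\delta\ge K/n$ or $n\ge K$. With $q=\delta/(2K)$, Theorem~\ref{thm:variance} bounds the risk by $CK\{\log(eK)+\delta\}/n$. If $\delta\ge K/n$, this is at most $Cr(n,K,\delta)$, because $\log K\le\log(K\wedge n)+K/n$. If $\delta<K/n\le1$, the same conclusion is immediate.

Now suppose $\delta<K/n$ and $n<K$. Put $u=\lfloor K/n\rfloor\in[1,K/2]$ and $b=K-u$. Independently in each panel, draw a uniform integer in $\{0,\ldots,K\}$ and move it to the nearest point of $[u,b]$. Give policy $1$ to that many uniformly chosen jobs. Use~\eqref{eq:estimator}, where now $c_m=1$ for $m\le u$ and $c_m=(K+1)/(K+1-m)$ for $u<m\le b$.

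Let $D_m=\Psi_m-\Phi(S(a))$. By Lemma~\ref{lem:truncate},
\[
\E\{Z(a)-\Phi(S(a))\}^2\le2c_b\,\E D_b^2+2\sum_{m=u}^{b-1}(c_{m+1}-c_m)\E D_m^2 .
\]
Lemma~\ref{lem:subsample} gives $\E D_b^2\le256u$, so the first term is at most $CK$. The term $m=u$, if present, is also at most $CK$, since $c_{u+1}-c_u=(u+1)/(K-u)$. By~\eqref{eq:harmonic}, the other terms sum to at most $CK\log(K/u)\le CK\log(2n)$. The bias of $Z(a)$ for $Y(a)$ is at most $\E|D_b|+\delta\le16\sqrt u+\delta$ in magnitude. The risk is therefore at most $C\{K\log(2n)/n+u+\delta^2\}\le Cr(n,K,\delta)$.

\medskip
\textbf{Step 2: Construct the cost.}
Consider the integers $\theta=\sum_je_j5^j$, where each digit $e_j$ lies in $\{-1,0,1\}$ and $j\ge0$ ranges over indices with $5^j\le\sqrt K/5$. They satisfy $|\theta|\le\sqrt K/4$. Define
\[
g(\theta)=\sum_j|e_j|5^j .
\]
If the highest digit at which two expansions differ is $j$, then their values differ by at least $5^j/2$, while their images differ by at most $5^{j+1}/4$. So $g$ is well defined and $5/2$-Lipschitz. Extend it to $\mathbb{R}$ by linear interpolation, keeping it constant beyond the extreme points. If there are no digits, let $g=0$. With $K_0=\lfloor K/2\rfloor$, put
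\[
h(z)=z/2+g(z-K_0)/5 .
\]
This cost is nondecreasing and regular.

\medskip
\textbf{Step 3: Construct the prior.}
Let $\alpha=\max(\sqrt K,K/n)$. Call digit $j$ \emph{active} if $25^j\ge\alpha$, and let $J$ be the number of active digits. Then
\begin{equation}\label{eq:J}
J\ge\log_{25}(\sqrt K\wedge n)-2 .
\end{equation}
We will show that the risk is at least $c(J+1)K/n$. By Lemma~\ref{lem:baseline}, we may assume $J\ge1$.

Use the beta prior with parameter $\alpha$ for policy $0$. For policy $1$, let $|t|\le\sqrt\alpha/2$. Given $t$, draw the active digits independently in each panel, with
\[
\PR_t(e_j=1)=\PR_t(e_j=-1)=\frac{1+t5^{-j}}4,\qquad\PR_t(e_j=0)=\frac{1-t5^{-j}}2 .
\]
These probabilities are all at least $1/8$. Set the other digits to zero. Let $S(1)$ be a uniformly random binary sequence with $K_0+\theta$ ones.

We have $\E_t\theta=0$, and each active digit adds $1/2$ to the slope of $\E_tg(\theta)$. Thus $\mu'=J/10$ in~\eqref{eq:vt}, and we may take $\sigma^2=K$. Define
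\[
x=\sum_{i=1}^n\E\frac1{R_i+\alpha},
\]
and note that $x\ge n/(2K)\ge1/(2\alpha)$.

\medskip
\textbf{Step 4: Bound the score of one panel.}
Fix $t$, the seed, and the earlier records. Let $O$ be the record of the current panel, $R$ its number of policy-$0$ jobs, and $y$ the total work of its other jobs. Given $\theta$, the probability of $O$ is a factor free of $\theta$ and $t$, multiplied by
\[
f(\theta)=\binom{R}{K_0+\theta-y}\Big/\binom{K}{K_0+\theta}.
\]
Let $U=(K_0+\theta-y)/R-1/2$ be the imbalance among the unobserved entries of $S(1)$, with $U=0$ if $R=0$. Put $\lambda=\{U^2+1/(R+1)\}^{1/2}$.

The score of $O$ is $\sum_j\E_t[\sigma_j\mid O]$, where $\sigma_j=\partial_t\log\PR_t(e_j)$ and the sum is over active digits. Fix such a digit and write $a=5^j$. Let $f_-,f_0,f_+$ be the values of $f$ when $e_j$ is replaced by $-1,0,1$. By Bayes' rule,
\[
\big|\E_t[\sigma_j\mid O,(e_l)_{l\ne j}]\big|\le\frac2a\cdot\frac{|f_+-2f_0+f_-|}{f_++f_0+f_-}.
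\]
We claim that, almost surely,
\begin{equation}\label{eq:second}
\frac{|f_+-2f_0+f_-|}{f_++f_0+f_-}\le C\,(1\wedge a^2\lambda^2).
\end{equation}
The left side is at most $2$, so we may assume $a\lambda\le1/100$. Then $R+1\ge10^4a^2$ and $|U|\le1/100$. For integers $v$ with $|v-\theta|\le2a$, we have
\[
|K_0+v-y-R/2|\le R|U|+2a\le R/4,\qquad|K_0+v-K/2|\le\sqrt K\le K/4 .
\]
For these $v$,
\[
\Lambda(v):=\log\frac{f(v+1)}{f(v)}=\chi_R(K_0+v-y)-\chi_K(K_0+v),\qquad\text{where }\ \chi_m(z)=\log\frac{m-z}{z+1}.
\]
The function $\chi_m$ vanishes at $(m-1)/2$, and $|\chi_m'|\le8/m$ on $[m/4,3m/4]$. Since $R\le K$, it follows that
\[
|\Lambda(v)|\le8|U|+\frac{8(2a+1)}R+\frac{16}{\sqrt K}\le C\lambda,\qquad|\Lambda(v)-\Lambda(v')|\le\frac{16|v-v'|}R\le Ca\lambda^2
\]
for $v,v'$ in this range. Summing over $a$ consecutive integers shows that $\ell_\pm=\log(f_\pm/f_0)$ satisfy $|\ell_\pm|\le Ca\lambda\le C$ and $|\ell_++\ell_-|\le Ca^2\lambda^2$. Taylor's theorem now gives $|e^{\ell_+}+e^{\ell_-}-2|\le Ca^2\lambda^2$, which proves~\eqref{eq:second}.

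Summing geometric series over the active digits, we find
\[
\sum_j(5^{-j}\wedge5^j\lambda^2)\le C(\lambda\wedge\alpha^{-1/2}).
\]
The score is thus at most $C\,\E_t[\lambda\wedge\alpha^{-1/2}\mid O]$ in magnitude. By Jensen's inequality, the information in the panel is at most $C\,\E_t[\lambda^2\wedge\alpha^{-1}]$.

\medskip
\textbf{Step 5: Account for adaptivity.}
A design could try to choose $R$ so that $U$ is large. To bound what it gains, condition further on $\theta$ and $S(0)$. By exchangeability, we may generate $S(1)$ from a uniformly shuffled binary list $\xi_1,\ldots,\xi_K$ with $K_0+\theta$ ones. The $m$th job assigned to policy $1$ takes the value $\xi_m$, and the unused values go to the other jobs. Whether there is an $(m+1)$th such job is determined by $\xi_1,\ldots,\xi_m$. Hence $K-R$ is a stopping time for the list.

Let $U_m$ be the average of the last $m$ entries, minus $1/2$. As the list is revealed, $U_K,U_{K-1},\ldots,U_1$ is a martingale with $|U_{m-1}-U_m|\le1/(m-1)$ and $U_K^2\le1/K$. Stop it at the index $\bar R=\max(R,\lceil\alpha\rceil)$. Orthogonality of the stopped increments gives
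\[
\E_tU_{\bar R}^2\le\frac1K+\E_t\sum_{m\ge\bar R}\frac1{m^2}\le\E_t\frac3{\bar R}\le\E_t\frac6{R+\alpha}.
\]
If $R\ge\alpha$, then $U=U_{\bar R}$ and $1/(R+1)\le2/(R+\alpha)$. If $R<\alpha$, then $1/\alpha\le2/(R+\alpha)$. In either case, $\lambda^2\wedge\alpha^{-1}\le U_{\bar R}^2+2/(R+\alpha)$. Summing over panels and averaging over $t$ yields $\E I(t)\le Cx$. Since $1/\alpha\le2x$, inequality~\eqref{eq:vt} gives
\begin{equation}\label{eq:arm1}
\E\Var(\tau_1\mid\data)\ge\frac{cJ^2}{x}-\frac Kn .
\end{equation}

\medskip
\textbf{Step 6: Combine the two policies.}
In~\eqref{eq:beta}, use
\[
\frac{K-R_i}{R_i+2\alpha+1}\ge\frac K{3(R_i+\alpha)}-1,\qquad\hat P_i(1-\hat P_i)=\tfrac14-(\hat P_i-\tfrac12)^2 .
\]
For any design, $\E(\hat P_i-1/2)^2\le\Var P_i\le1/(8\alpha)$. The $i$th summand in~\eqref{eq:beta} therefore has mean at least
\[
\frac K{12}\,\E\frac1{R_i+\alpha}-\frac K{24\alpha^2}-\frac14 .
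\]
As $\alpha^2\ge K$, we obtain $\E\Var(\tau_0\mid\data)\ge cK^2x/n^2-K/n$. Together with~\eqref{eq:bayes} and~\eqref{eq:arm1}, this gives
\[
\text{risk}\ \ge\ c\Big(\frac{J^2}x+\frac{K^2x}{n^2}\Big)-\frac{2K}n\ \ge\ \frac{2cJK}n-\frac{2K}n .
\]
By Lemma~\ref{lem:baseline} and~\eqref{eq:J}, the risk is at least $c(J+1)K/n\ge cK\log(K\wedge n)/n$. The populations used here have no model error, so this holds for every $\delta$.

\medskip
\textbf{Step 7: Add the model error.}
We now use a different prior. Let $S(1)=0$ and $Y_i(1)=h(0)+\delta\varepsilon_i$, where the $\varepsilon_i$ are independent signs with mean $t\in[-1/2,1/2]$. The sign $\varepsilon_i$ is revealed exactly when $R_i=0$. In each panel, let all $S_k(0)$ share a value drawn uniformly from $\{3/4,1\}$, independently of everything else. This value is revealed exactly when $R_i>0$.

Let $x'$ be the expected number of panels with $R_i=0$. Then
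\[
\E\Var(\tau_0\mid\data)\ge\frac{cK^2x'}{n^2},\qquad\E\Var(\tau_1\mid\data)\ge\E\Var(\tau_1\mid\data,t)\ge\frac{3\delta^2(n-x')}{4n^2}.
\]
Since $\delta\le K$, the risk is at least $c\delta^2/n$. Each revealed sign carries information at most $4/3$, so~\eqref{eq:vt} also gives $\E\Var(\tau_1\mid\data)\ge c\delta^2/(x'+1)-\delta^2/n$. Combining these bounds,
\[
\text{risk}\ \ge\ c\Big(\frac{\delta^2}{x'+1}+\frac{K^2x'}{n^2}\Big).
\]
The expression in parentheses is at least $\delta^2/2$ if $x'\le1$, and at least $K\delta/n$ otherwise. Averaging this lower bound with that of Step 6 completes the proof.
\EndPf

\section{Proof for a Single Run (Theorem~\ref{thm:run})}\label{app:run}

\textbf{Step 1: Localize the outcome.}
Divide the jobs into consecutive blocks $i=1,\ldots,n$ of size $L$, and add a dummy block $0$. Under either policy, the maximum in~\eqref{eq:lindley} is attained at the first job of the current busy period. It may therefore be restricted to $j>k-L$. With this restriction, the mean wait in block $i$ is a known function $\Phi_i$ of the work in blocks $i-1$ and $i$. It is 1-Lipschitz for the sum of the norms on the two blocks.

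\medskip
\textbf{Step 2: Define the design and estimator.}
Draw $V_0,\ldots,V_{n+1}$ independently and uniformly from $\{0,\ldots,L\}$. In block $i$, an independent fair coin selects $V_i$ or $V_{i+1}$, and that many uniformly chosen jobs receive policy $1$.

Fix a policy $a$, and let $Q_i$ be the smaller of its counts in blocks $i-1$ and $i$. The two blocks select the same variable with probability $1/4$. Hence
\[
c_m:=\frac1{\PR(Q_i\ge m)}=\frac4{v+3v^2},\qquad v=\frac{L+1-m}{L+1}.
\]
The derivative of this expression in $v$ has magnitude at most $4/v^2$. So $c_{m+1}-c_m\le4w_m$, where $w_m$ is as in the proof of Theorem~\ref{thm:variance} with $K=L$.

Shuffle the policy-$a$ jobs in each block. Let $\Psi_m$ be the value of $\Phi_i$ when the first $m$ such jobs in each of the two blocks have their work multiplied by $L/m$ and all other jobs have none. Define $Z_i(a)$ and $\hat\tau$ by~\eqref{eq:estimator}, with $Q_i$ in place of $M_a$.

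\medskip
\textbf{Step 3: Bound the variance.}
The value $\Psi_L$ is the true mean wait in block $i$ under policy $a$. By Lemmas~\ref{lem:subsample} and~\ref{lem:truncate} and by~\eqref{eq:harmonic}, $Z_i(a)$ is unbiased for it, with variance at most $CL\log(eL)$. Estimates for blocks at least three apart use disjoint sets of independent variables. Thus $\Var\hat\tau\le CL\log(eL)/n$, as claimed.

\medskip
\textbf{Step 4: Prove the lower bounds.}
Let all jobs of block $i$ arrive at time $i(L+1)$. The mean wait in a block is then $\sum_{k=1}^L(1-k/L)S_k$. Take all potential work to be independent fair bits. One bit per job remains unobserved, so the posterior variance of the effect is at least $cL/n=cL^2/N$.

For a design that is constant on blocks, instead use one fair bit per block and policy, shared by all jobs in the block. One bit per block remains unobserved, and the posterior variance is at least $cL^2/n=cL^3/N$.
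\EndPf

\section{Proof of the Bounds on Lopsided Panels (Theorem~\ref{thm:necessary})}\label{app:necessary}

For part (b), let $S(1)=0$ and use the beta prior with $\alpha=1$. The assignments of a nonadaptive design are independent of the $P_i$. Conditionally on the assignments, Jensen's inequality gives $\E[\hat P_i(1-\hat P_i)]\ge\E[P_i(1-P_i)]=1/6$. Keeping only the panels with $R_i\le m$ in~\eqref{eq:beta} proves the claim.

For part (a), Lemma~\ref{lem:baseline} lets us assume $m>K/n$.

\medskip
\textbf{Step 1: Construct the prior.}
Let $\omega^2=C_0\log n/m$ for a large absolute constant $C_0$, and let $\kappa=\omega\sqrt K$. Taking $C=C_0$ in the theorem, we have $\omega\le1$ and $C_0\log n\le\kappa^2\le C_0n\log n$.

Set $S(0)=0$. Let $\E_*$ denote expectation when the entries of $S(1)$ are independent fair bits. Put $\zeta=\sum_k(2S_k(1)-1)$, so that $Y(1)=\zeta^+/2$. Let $V$ be a sum of two independent uniform variables on $[-\omega/4,\omega/4]$, and define
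\[
w(z)=\Big(\frac{\sin(\omega z/4)}{\omega z/4}\Big)^2=\E\cos(Vz),\qquad g(z)=w(z)\cos(\omega z)=\E\cos((\omega+V)z).
\]
The density of $V$ is at most $2/\omega$ everywhere and at least $1/\omega$ on $[-\omega/4,\omega/4]$. Also, $1-Kv^2/2\le\cos^Kv\le e^{-Kv^2/2}$ for $|v|\le\pi/2$. It follows that $z_0:=\E_*w(\zeta)=\E\cos^KV$ satisfies
\[
\frac1{4\kappa}\le z_0\le\frac C\kappa .
\]
Since $\omega+V\in[\omega/2,3\omega/2]$ and $|g|\le w$, the number $\gamma=\E_*g(\zeta)/z_0$ lies in $[0,1]$ and is at most $4\kappa e^{-\kappa^2/8}$.

Given $t\in[-1/4,1/4]$, draw $S(1)$ independently in each panel from the density
\[
\frac{w(\zeta)+t\{g(\zeta)-\gamma w(\zeta)\}}{z_0}
\]
relative to fair bits. This function integrates to one and lies between $w/(2z_0)$ and $3w/(2z_0)$. As $z^2w(z)\le16/\omega^2$, the variance of $Y(1)$ is at most $CK/\kappa\le CK$.

\medskip
\textbf{Step 2: Bound the slope.}
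For integers $z$, we have $|z|=(2\pi)^{-1}\int_{-\pi}^\pi(1-\cos vz)/(1-\cos v)\,dv$. Let $\varphi(v)=\cos^Kv$, which is nonnegative because $K$ is even. For $\xi\in[\omega/2,3\omega/2]$,
\[
\E_*[|\zeta|\cos(\xi\zeta)]=\frac1{2\pi}\int_{-\pi}^\pi\frac{F(v)}{1-\cos v}\,dv,\qquad F(v)=\varphi(\xi)-\frac{\varphi(\xi+v)+\varphi(\xi-v)}2 .
\]
Since $|\varphi''|\le K$, we have $F(v)\le\varphi(\xi)\wedge(Kv^2/2)$. Using $1-\cos v\ge2v^2/\pi^2$, the positive part of the integrand contributes at most $C\sqrt{K\varphi(\xi)}\le C\sqrt Ke^{-\kappa^2/16}$.

On the interval $[\xi,\xi+K^{-1/2}]$, we have $\varphi(\xi-v)\ge1/2$ and $v\le5\omega/2$. Hence $F\le-1/8$ there once $C_0$ is large, and this interval contributes at most $-c\sqrt K/\kappa^2$. For large $C_0$, the negative contribution dominates. Averaging over $\xi=\omega+V$ gives $\E_*[|\zeta|g(\zeta)]\le-c\sqrt K/\kappa^2$.

By symmetry, $\mu(t)=\E_t|\zeta|/4$. Since $\gamma\ge0$, we conclude that
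\[
\mu'\le\frac{\E_*[|\zeta|g(\zeta)]}{4z_0}\le-\frac c\omega .
\]

\medskip
\textbf{Step 3: Bound the information.}
Fix the seed and the earlier records, and let $O$ be the record of the current panel. Put $\bar w=\E_*[w(\zeta)\mid O]$ and $\bar g=\E_*[g(\zeta)-\gamma w(\zeta)\mid O]$. The likelihood ratio of $O$ relative to fair bits is $(\bar w+t\bar g)/z_0$, and $|\bar g|\le2\bar w$.

Under fair bits and given $O$, the variable $\zeta$ is a known number plus $R$ independent signs. Therefore $|\E_*[g(\zeta)\mid O]|\le\bar w\wedge e^{-R\omega^2/8}$. With $0/0=0$, the information in the panel is
\[
\frac1{z_0}\E_*\frac{\bar g^2}{\bar w+t\bar g}\le\frac{4\,\E_*|\bar g|}{z_0}\le8\,\PR_t(R\le m)+32\kappa e^{-m\omega^2/8}.
\]
The last term is at most $32\sqrt{C_0n\log n}\;n^{-C_0/8}$, which is at most $1/n$ for large $C_0$. Summing over panels gives $I(t)\le8N(m)+1$.

\medskip
\textbf{Step 4: Conclude.}
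By~\eqref{eq:vt}, the risk is at least $c/\{\omega^2(1+N(m))\}-CK/n$. Lemma~\ref{lem:baseline} removes the last term, and substituting for $\omega^2$ proves part (a).
\EndPf

\end{document}
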